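# The Limits of Tridiagonal Masks for Maximum-Entropy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum-entropy sampling problem asks for the greatest log-determinant of an order-$s$ principal submatrix of a covariance matrix $C$, which we take to be positive definite. Replacing $C$ by its Hadamard product with a correlation matrix, or *mask*, gives an upper bound. Al-Thani and Lee proposed searching for good tridiagonal masks.

We determine the most that such a search can gain over *matching masks*, which only group the variables into pairs and singletons and can be optimized in polynomial time. No tridiagonal mask, in any ordering, beats the best matching mask by more than $\lfloor s/2\rfloor\log2$, and this is sharp for every $s$. For masks supported on a spider or a forest, we find the exact worst-case gain over the matchings of the same graph.

More generally, the masks supported on a graph have bounded gain over its partitions into cliques, for all $C$ and $s$, if and only if it is a block graph. In particular, a pentadiagonal mask can beat all partitions into parts of size at most three by an arbitrarily large amount. Nevertheless, a mask of bandwidth $b$ gains at most $2s\log(e(b+2))$ over partitions into parts of size at most $72b^4$.

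## 1. Introduction

Throughout, $C$ is a real positive-definite matrix indexed by $N_n:=\{1,\dots,n\}$, and $1\le s\le n$. We write $C[S]$ for the principal submatrix on $S$ and $\operatorname{ldet}$ for the natural logarithm of the determinant. An empty determinant is 1. The *maximum-entropy sampling problem* is

$$z(C,s):=\max\{\operatorname{ldet}C[S] : S\subseteq N_n,\ |S|=s\}.\tag{MESP}$$

It comes from experimental design [SW87] and is NP-hard [KLQ95]. Exact algorithms depend on good upper bounds; see the survey [FL25].

A *mask* is a positive-semidefinite matrix $M$ with unit diagonal. Oppenheim's inequality states that $\det(C\circ A)\ge\det C\prod_iA_{ii}$ for $A\succeq0$, where $\circ$ is the entrywise product. Hence $z(C\circ M,s)\ge z(C,s)$. We also use the submodularity of $S\mapsto\operatorname{ldet}C[S]$, which for disjoint sets is Fischer's inequality. These facts are in [HJ13, Section 7.8].

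A partition $P$ of $N_n$ gives the *combinatorial mask* $M_P$, whose $(i,j)$ entry is 1 if $i$ and $j$ share a part and 0 otherwise. If the parts are the edges of a matching $F$ together with singletons, we write $M_F$ and call it a *matching mask*. A mask is *on* a graph $G$ if its nonzero off-diagonal entries all correspond to edges of $G$. We call a mask *tridiagonal* if it is on some path, so every ordering of the variables is allowed. Matching masks are tridiagonal.

Bounds from partitions appear in [HLW01, LW03]. General masks were introduced and optimized numerically in [AL04, BL07]. Chen, Fampa and Lee [CFL21] proved that masking can improve the linx bound of [Ans20] by an amount linear in $n$; the identity mask, which is combinatorial, already achieves this.

Al-Thani and Lee [ATL23] showed that $z(C\circ M,s)$ can be computed in polynomial time when $M$ is on a path, or on a spider with a fixed number of legs. (A spider is a tree with at most one vertex of degree above two.) They determined how far two pairs of entries of a tridiagonal mask can be raised above $\frac12$, and they built a local search over orderings and masks on that analysis. Fampa and Lee [FL26] have since accelerated the dynamic programs, while MESP on stars is NP-hard [Ohs22].

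These works leave open how much sparse masks can gain over combinatorial ones, and we know of no earlier bound on this. For a graph $G$ on $N_n$, define

$$\gamma(G,s):=\sup_{C\succ0}\Big(\min_{M_P\text{ on }G}z(C\circ M_P,s)-\min_{M\text{ on }G}z(C\circ M,s)\Big).$$

Every bounding method applied to $C\circ M$ returns at least $z(C\circ M,s)$. So our lower bounds on this value apply equally to the masked spectral and linx bounds. They also apply to masking $C^{-1}$, with $n-s$ in place of $s$.

In Section 2, we show that on a block graph, and so on any forest, each mask is dominated by an average of combinatorial masks.

In Section 3, we round this average using a stable matching, and we construct examples on which the rounding is optimal. This gives the exact supremum of $\gamma(G,s)$ over paths, over spiders and over forests.

In Section 4, we prove that $\gamma(G,s)$ is finite for all $s$ exactly when $G$ is a block graph.

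In Section 5, we bound the gain of a banded mask over partitions whose part sizes depend only on the bandwidth.

## 2. Masks as averages

A *block graph* is a graph whose maximal 2-connected subgraphs are all complete. In a block graph, the incidence graph between vertices and maximal cliques is a forest.

Suppose that each vertex $v$ has a probability distribution $p_v=(p_{v,B})$ on the maximal cliques $B$ containing it. Let the vertices choose cliques independently, and group together the vertices that make the same choice. This gives a random partition $R$ into cliques.

**Lemma 1.** *For every mask $M$ on a block graph $G$, there are distributions $p_v$ such that, for all $C$ and $S$,*

$$\det(C\circ M)[S]\ \ge\ \mathbb E\,\det(C\circ M_R)[S].$$

*Proof.* First, $M=\sum_BA_B$, where $A_B\succeq0$ vanishes outside the rows and columns of the maximal clique $B$. This is a case of the chordal decomposition of [AHMR88]. To obtain it, take a vertex $v$ lying in only one maximal clique, and let $a$ be its column. If $a\ne0$, subtract $aa^{\mathsf T}/a_v$, which is supported on that clique. The remainder is positive semidefinite and supported on the block graph $G-v$, so we can continue inductively.

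Put $p_{v,B}:=(A_B)_{vv}$. These numbers sum over $B$ to $M_{vv}=1$. Expanding the determinant gives

$$\det(C\circ M)[S]=\sum_\beta\sum_\sigma\operatorname{sgn}\sigma\prod_{v\in S}(C\circ A_{\beta(v)})_{v,\sigma(v)},$$

where $\beta$ assigns to each $v\in S$ a maximal clique containing it, and $\sigma$ permutes $S$.

In a nonzero term, $\sigma(v)\in\beta(v)$ for every $v$. Each cycle of $\sigma$ therefore gives a closed walk $v,\beta(v),\sigma(v),\beta(\sigma(v)),\dots$ in the incidence forest, passing once through each vertex of the cycle. A closed walk in a forest that passes through a node only once must enter and leave it along the same edge. So $\beta$ is constant on each cycle of $\sigma$.

With $S_B:=\beta^{-1}(B)$, Oppenheim's inequality now gives

$$\det(C\circ M)[S]=\sum_\beta\prod_B\det(C\circ A_B)[S_B]\ \ge\ \sum_\beta\prod_{v\in S}p_{v,\beta(v)}\prod_B\det C[S_B].$$

The right-hand side is the stated expectation. ∎

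For a path, the numbers $p_{v,B}$ play the role of the chain-sequence parameters of Wall and Wetzel [WW44].

By Lemma 1, if $S$ is known in advance, then some matching is a best tridiagonal mask for it. Fractional entries help only because the mask must be fixed before $S$ is selected. Next, we measure that help.

## 3. Tridiagonal masks, spiders and forests

Write $\rho_{ij}^2:=C_{ij}^2/(C_{ii}C_{jj})$ for the squared correlations.

**Theorem 2.** *For every mask $M$ on a forest $G$, there is a matching $F$ of $G$ with the following property. If $0\le\tau\le1$ and $\rho_e^2\le\tau$ on every edge $e$ of $G$, then for every $S$,*

$$\frac{\det(C\circ M)[S]}{\det(C\circ M_F)[S]}\ \ge\ \min\ \prod_{i=1}^r\Big(1-\tau+\frac{\tau}{k_i}\Big).\tag{1}$$

*The minimum is over $r\ge0$, distinct vertices $v_1,\dots,v_r$, and integers $2\le k_i\le\deg_G(v_i)$ with $\sum_ik_i\le|S|$.*

*Proof.* Take the distributions of Lemma 1. Each non-isolated vertex now chooses an incident edge, and $R$ is the matching of edges chosen by both ends.

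Let each vertex $v$ rank its edges by decreasing $p_{v,e}$, breaking ties arbitrarily. Because $G$ is bipartite, it has a stable matching $F$ [GS62]. Write $f(v)$ for the edge of $F$ at a matched vertex $v$. Stability implies that each edge $e\notin F$ has a matched end $v$ with

$$p_{v,e}\le p_{v,f(v)}.\tag{2}$$

Fix one such end and call it the *owner* of $e$. Let $O_v$ be the set of edges owned by $v$.

Let $\nu$ count the edges of $R\setminus F$ with both ends in $S$. Then

$$\det(C\circ M_R)[S]=\prod_{v\in S}C_{vv}\prod_{e\in R,\ e\subseteq S}(1-\rho_e^2)\ \ge\ (1-\tau)^\nu\det(C\circ M_F)[S],$$

with $0^0:=1$. By Lemma 1, it suffices to bound $\mathbb E(1-\tau)^\nu$ from below.

Each $p_v$ is a convex combination of distributions of two types:

- (a) the uniform distribution on $\{f(v)\}\cup J_v$, for some $J_v\subseteq O_v$;
- (b) a point mass on an edge that is neither in $F$ nor in $O_v$.

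Indeed, for matched $v$, decompose the restriction of $p_v$ to $\{f(v)\}\cup O_v$ into its upper level sets. By (2), each nonempty one contains $f(v)$. All remaining mass is of type (b).

With $F$ and the owners held fixed, $\mathbb E(1-\tau)^\nu$ is affine in each $p_v$ separately. So we may assume that every $p_v$ has type (a) or (b).

Now an edge $e\notin F$ can belong to $R$ only if its owner $v$ has type (a) with $e\in J_v$, and its other end has type (b) and always chooses $e$. The edges of this kind inside $S$ form vertex-disjoint stars, with centers of type (a) and leaves of type (b).

Consider one such star, with center $v$ and $k\ge2$ vertices in all. We have $k\le|J_v|+1\le\deg_G(v)$. The star contains one edge of $R$ with probability

$$\frac{k-1}{|J_v|+1}\le\frac{k-1}{k},$$

and otherwise it contains none. Different stars are independent, so each contributes a factor of at least $1-\tau(k-1)/k$ to the expectation. ∎

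Every product of the form in (1) actually occurs.

**Example 1.** Fix $0<\tau<1$ and integers $k_1,\dots,k_r\ge2$ with $u:=s-\sum_ik_i\ge0$. Put

$$g_i(j):=1-\frac{\tau j}{k_i},\qquad d_i:=\frac{g_i(k_i-2)}{g_i(k_i-1)}.$$

Using independent standard Gaussians $Z_i,Z_{i\ell}$ and a large number $\Lambda$, form $r$ stars. Star $i$ has center $\sqrt\Lambda\,Z_i$ and the $k_i$ leaves

$$\sqrt{d_i}\,\big(\sqrt\tau\,Z_i+\sqrt{1-\tau}\,Z_{i\ell}\big),\qquad \ell=1,\dots,k_i.$$

Add $u$ further independent variables of variance $\Lambda$. The covariance matrix $C$ is positive definite, has order $s+r$, and has all squared correlations at most $\tau$.

Let $M$ have entry $1/\sqrt{k_i}$ on each edge of star $i$, and no other off-diagonal nonzeros. This is a mask: represent the leaves by orthonormal vectors and the center by their normalized sum.

For large $\Lambda$, an optimal set for $C\circ M$ contains all $r+u$ variables of variance $\Lambda$. It then takes $j_i$ leaves from star $i$, where $\sum_i j_i=\sum_i(k_i-1)$, and its determinant is $\Lambda^{r+u}\prod_id_i^{j_i}g_i(j_i)$. The sequence $d_i^jg_i(j)$ is log-concave in $j$ and has equal values at $k_i-2$ and $k_i-1$. Hence $j_i=k_i-1$ is optimal, and

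$$z(C\circ M,s)=z_0+\sum_i\log\Big(1-\tau+\frac\tau{k_i}\Big),\qquad z_0:=\log\Big(\Lambda^{r+u}\prod_id_i^{k_i-1}\Big).$$

Now let $F$ be a matching in any forest that contains the stars. Select all variables of variance $\Lambda$, and from star $i$ select $k_i-1$ leaves that are not matched to its center. On this set $C\circ M_F$ is diagonal, so $z(C\circ M_F,s)\ge z_0$.

If every $k_i=2$, only one leaf is selected from each star. In that case the last inequality holds for *every* matching on $N_n$.

**Theorem 3.** *Suppose that all squared correlations of $C$ are at most $\tau\le1$. Then every tridiagonal mask $M$ satisfies*

$$z(C\circ M,s)\ \ge\ \min_Fz(C\circ M_F,s)-\Big\lfloor\frac s2\Big\rfloor\log\frac2{2-\tau},$$

*where $F$ ranges over all matchings on $N_n$. For every $s\ge2$ and $0<\tau<1$, equality holds for some such $C$ and $M$. In particular, the gain is always at most $\lfloor s/2\rfloor\log2$, and no smaller bound in terms of $s$ is valid.*

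*Proof.* On a path, every $k_i$ in (1) equals 2, and $r\le\lfloor s/2\rfloor$. Apply (1) to an optimal set for $C\circ M_F$. For equality, use Example 1 with $r=\lfloor s/2\rfloor$ and all $k_i=2$; its stars are three-vertex paths. Finally, let $\tau\to1$. ∎

**Theorem 4.** *For $s\ge2$, the supremum of $\exp\gamma(G,s)$ over each of the following classes is as shown.*

| Class of $G$ | Supremum of $\exp\gamma(G,s)$ |
|---|---|
| Paths | $2^{\lfloor s/2\rfloor}$ |
| Spiders, with any number of legs | $2^{s/2}$ for even $s$; $\ 3\cdot2^{(s-3)/2}$ for odd $s$ |
| Forests | $3^{s/3}$, $\ 4\cdot3^{(s-4)/3}$, $\ 2\cdot3^{(s-2)/3}$ for $s\equiv0,1,2\pmod3$, respectively |

*Proof.* Theorem 2 with $\tau=1$ bounds $\exp\gamma(G,s)$ by the greatest admissible product $\prod_ik_i$.

For paths, all factors are 2.

For spiders, at most one factor exceeds 2, so the product is at most $k\,2^{\lfloor(s-k)/2\rfloor}$ for some $2\le k\le s$. We have $k\le2^{k/2}$ for even $k$ and $k\le3\cdot2^{(k-3)/2}$ for odd $k$. So $k=2$ is best for even $s$, and $k=3$ is best for odd $s$.

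For forests, we maximize a product of integers with sum at most $s$. Splitting $k\ge4$ into $2$ and $k-2$ does not decrease the product, and replacing $2,2,2$ by $3,3$ increases it. This gives the listed values.

In each case, apply Example 1 to the maximizing factors and let $\tau\to1$. Its stars and isolated vertices can be joined into a graph of the required class. For a spider with odd $s$, attach all the three-vertex paths in series to one leaf of the star with three leaves. ∎

Thus extra legs add at most $\log\frac32$ to the worst-case gain.

The benchmark in Theorem 3 is easy to compute. The use of optimal matchings for MESP bounds goes back to [LW03]. The Appendix has a short proof of the form that we need.

**Proposition 5.** *A matching $F$ minimizing $z(C\circ M_F,s)$ can be found with $O(n^5)$ arithmetic operations and comparisons, and $O(n^2)$ evaluations of the logarithm.*

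**Remark.** Example 1 also shows that there is room to improve the local search of [ATL23, Section 5]. Each row of a mask visited by that search has at most one off-diagonal entry above $\frac12$. When all $k_i=2$, we can therefore select with each center a leaf whose mask entry is at most $\frac12$. The resulting bound is at least $z_0+\lfloor s/2\rfloor\log(1-\tau/4)$. So the search misses the best tridiagonal bound by at least

$$\Big\lfloor\frac s2\Big\rfloor\log\frac{4-\tau}{4-2\tau},$$

which tends to $\lfloor s/2\rfloor\log\frac32$ as $\tau\to1$. On the other hand, once the mask of Proposition 5 is among the candidates, no instance leaves more than $\lfloor s/2\rfloor\log2$ to be gained from tridiagonal masks.

## 4. Cycles and diamonds

A *diamond* is $K_4$ with one edge removed. A graph is a block graph if and only if it has no induced diamond and no induced cycle of length at least four [BM86]. Each of these obstructions allows unbounded gain.

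**Example 2.** Let $m\ge4$ and $\alpha:=\pi/m$. Let $\Sigma$ be the adjacency matrix of the cycle $1,2,\dots,m$, with the sign reversed on the edge $\{1,m\}$. Its eigenvectors are $(\omega^j)_j$ with $\omega^m=-1$, and its eigenvalues are $\omega+\omega^{-1}\le2\cos\alpha$. Hence

$$M:=I-\frac{\Sigma}{2\cos\alpha}$$

is a mask on the cycle.

The matrix $C_0:=(\cos((i-j)\alpha))_{ij}$ is a Gram matrix of unit vectors in the plane. The product $C_0\circ M$ has entry $-\frac12$ on every edge of the cycle, so its rows sum to zero. For $C:=C_0+\delta I$, it follows that $\det(C\circ M)\to0$ as $\delta\downarrow0$.

However, every order-two principal minor of $C$ is at least $\sin^2\alpha$. So $\det(C\circ M_F)\ge\sin^m\alpha$ for every matching $F$.

**Example 3.** For small $\varepsilon>0$, let $M$ be the Gram matrix of the four unit vectors in the plane at angles

$$0,\qquad\varepsilon,\qquad\frac\pi2-\varepsilon,\qquad\frac\pi2.$$

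As $M_{14}=0$, this is a pentadiagonal mask on a diamond. Put $C:=M+\varepsilon^4I$, so that $C\circ M=M\circ M+\varepsilon^4I$.

The matrix $M\circ M$ is the Gram matrix of four symmetric $2\times2$ matrices, so it is singular. Each triple of indices contains $\{1,2\}$ or $\{3,4\}$. By Fischer's inequality, each order-three principal minor of $M\circ M$ is therefore at most $1-\cos^4\varepsilon\le2\varepsilon^2$. Expanding in principal minors gives

$$\det(C\circ M)\le8\varepsilon^6+O(\varepsilon^8).$$

Now let $P$ have parts of size at most three. If it has no part of size three, then $\det(C\circ M_P)\ge\sin^4\varepsilon$. If it has such a part $T$, then $T$ meets both $\{1,2\}$ and $\{3,4\}$. The same expansion then gives

$$\det(C\circ M_P)\ge\det C[T]\ge\varepsilon^4\cos^2(2\varepsilon).$$

So $M$ beats every such partition by at least $2\log(1/\varepsilon)-O(1)$.

**Theorem 6.** *If $G$ is a block graph, then $\gamma(G,n)=0$, and $\gamma(G,s)\le s\log3$ for all $s$. Otherwise, $\gamma(G,s)=\infty$ for all $m\le s\le n$, where $m$ is the order of any induced diamond or induced cycle of length at least four.*

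*Proof.* Let $G$ be a block graph. Lemma 1 with $S=N_n$ gives $\gamma(G,n)=0$. For general $s$, take the distributions of Lemma 1, and let $P$ be the partition obtained by assigning each vertex to a most probable clique.

Fix $S$ with $|S|=s$. Call a maximal clique *active* if it contains at least two elements of $S$. Let $a$ be the number of active cliques, and let $a_v$ be the number containing $v\in S$. The incidence graph between $S$ and the active cliques is a forest, so

$$2a\le\sum_{v\in S}a_v\le s+a.$$

Hence $\sum_v a_v\le2s$.

Each $v\in S$ chooses either its assigned clique or an inactive one with probability at least $1/(a_v+1)$. All of them do so with probability at least $\prod_v(a_v+1)^{-1}\ge3^{-s}$, by the arithmetic–geometric mean inequality. In that event, $R$ refines $P$ on $S$. Lemma 1 and Fischer's inequality give

$$\det(C\circ M)[S]\ge3^{-s}\det(C\circ M_P)[S].$$

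As $P$ does not depend on $S$, we get $\gamma(G,s)\le s\log 3$.

If $G$ is not a block graph, place Example 2 or 3 on the induced subgraph, and extend its mask by an identity matrix. Make all other variables independent, with variance $\Lambda$ for $s-m$ of them and $1/\Lambda$ for the rest. For large $\Lambda$, the optimal set for $C\circ M$ consists of the induced subgraph and the variables of variance $\Lambda$. Evaluating each clique partition at that set gives at least the gain in the example, which is arbitrarily large. ∎

## 5. Banded masks

A mask has *bandwidth at most $b$*, where $b\ge1$, if $M_{ij}=0$ whenever $|i-j|>b$. Example 3 shows that parts of size $b+1$ need not compete with such a mask. We now show that parts of size polynomial in $b$ do.

Given $C$ and $M$, put

$$H(T):=\operatorname{ldet}C[T],\qquad \Delta(T):=\operatorname{ldet}(C\circ M)[T]-H(T).$$

For distinct $v,w\notin Z$, put

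$$I(v;w\mid Z):=H(Z+v)+H(Z+w)-H(Z+v+w)-H(Z)\ \ge0.$$

The first assertion below is the usual step in proving Oppenheim's inequality, and the second refines it. The proof is in the Appendix.

**Lemma 7.** *For every mask $M$, the function $\Delta$ is nonnegative and nondecreasing under inclusion. Moreover,*

$$\Delta(Z+v+w)\ge(1-M_{vw}^2)\,I(v;w\mid Z).$$

A *window* is an interval $W$ of $3b$ indices, with left, middle and right thirds $L,D,R$. The next lemma cuts a window at a cost controlled by what the mask already loses there.

**Lemma 8.** *If $M$ has bandwidth at most $b$, then every window has a partition $W=X\cup Y$ with $L\subseteq X$, $R\subseteq Y$, and*

$$H(X)+H(Y)-H(W)\le9b^3\Delta(W).$$

*Proof.* Write $M$ as the Gram matrix of unit vectors $y_v$. The function

$$d(v,w):=\sqrt{1-M_{vw}^2}=\tfrac1{\sqrt2}\,\|y_vy_v^{\mathsf T}-y_wy_w^{\mathsf T}\|_F$$

satisfies the triangle inequality, and it equals 1 between $L$ and $R$.

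Give the complete graph on $W$ the edge lengths $d^2$, and let $x_v$ be the shortest-path distance from $L$ to $v$. Every path from $L$ to $R$ has a subpath from $L$ to $R$ with interior in $D$, and so with at most $b+1$ edges. By the triangle and Cauchy–Schwarz inequalities, $x_v\ge1/(b+1)$ on $R$. Thus, for $0\le t<1/(b+1)$, the set $X_t:=\{v:x_v\le t\}$ contains $L$ and avoids $R$.

List $W$ as $v_1,\dots,v_{3b}$ by nondecreasing $x$. For $i<j$, let

$$I_{ij}:=I(v_i;v_j\mid\{v_{i+1},\dots,v_{j-1}\}).$$

Telescoping gives

$$H(\{v_k,\dots,v_\ell\})=\sum_{i=k}^\ell H(\{v_i\})-\sum_{k\le i<j\le\ell}I_{ij}.$$

So the cost $c(t):=H(X_t)+H(W\setminus X_t)-H(W)$ is the sum of the $I_{ij}$ with $x_{v_i}\le t<x_{v_j}$. Shortest-path distances satisfy $x_{v_j}-x_{v_i}\le1-M_{v_iv_j}^2$. By Lemma 7,

$$\int_0^{1/(b+1)}c(t)\,dt\ \le\ \sum_{i<j}(x_{v_j}-x_{v_i})I_{ij}\ \le\ \binom{3b}2\Delta(W).$$

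Hence some $t$ has $c(t)\le(b+1)\binom{3b}2\Delta(W)\le9b^3\Delta(W)$. ∎

**Theorem 9.** *For every $C\succ0$ and every mask $M$ of bandwidth at most $b$, there is a partition $P$ with parts of size at most $72b^4$ such that*

$$\det(C\circ M_P)\le\det(C\circ M).$$

*Proof.* Let $q:=9b^3$. Divide $N_n$, from the left, into $r$ stretches of $4bq$ indices and a shorter remainder. If $r=0$, a single part suffices, by Oppenheim's inequality.

Otherwise, divide each stretch into $q$ runs of $4b$ indices, and take the first $3b$ indices of each run as a window. The mask vanishes between different windows. In stretch $j$, select a window $W_j=L_j\cup D_j\cup R_j$ with least $\Delta$, and split it as $X_j\cup Y_j$ by Lemma 8.

Deleting $D_1,\dots,D_r$ from $N_n$ leaves intervals $Q_0,\dots,Q_r$. In the sequence

$$Q_0,W_1,Q_1,\dots,W_r,Q_r,$$

the set $W_j$ meets the union of its predecessors in $L_j$, and $Q_j$ meets the union of its predecessors in $R_j$.

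Build a Gaussian vector along this sequence, starting with covariance $C[Q_0]$. At each step, generate the new variables from their conditional distribution under $C$ given the overlap. This is the maximum-determinant completion of [GJSW84]. Its covariance matrix $\widetilde C$ is positive definite, agrees with $C$ on every set of the sequence, and satisfies

$$\operatorname{ldet}\widetilde C=\sum_{j=0}^rH(Q_j)+\sum_{j=1}^r\big(H(W_j)-H(L_j)-H(R_j)\big).\tag{3}$$

Any two indices at distance at most $b$ lie in a common set of the sequence, so $\widetilde C\circ M=C\circ M$. Each of the $rq$ windows also lies in one of these sets.

Let $V$ be the union of these windows. Using Lemma 7 for $\widetilde C$, then Fischer's inequality, and then Lemma 8, we get

$$\begin{aligned}
\operatorname{ldet}(C\circ M)-\operatorname{ldet}\widetilde C
&\ge\operatorname{ldet}(C\circ M)[V]-\operatorname{ldet}\widetilde C[V]\\
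&\ge\sum_{W}\Delta(W)\ \ge\ q\sum_{j=1}^r\Delta(W_j)\\
&\ge\sum_{j=1}^r\big(H(X_j)+H(Y_j)-H(W_j)\big).
\end{aligned}$$

Adding (3) gives

$$\operatorname{ldet}(C\circ M)\ge\sum_{j=0}^rH(Q_j)+\sum_{j=1}^r\big(H(X_j)-H(L_j)+H(Y_j)-H(R_j)\big).\tag{4}$$

Let $P$ have the parts $P_j:=Y_j\cup Q_j\cup X_{j+1}$ for $0\le j\le r$, where undefined sets are empty. Submodularity gives

$$H(P_j)\le H(Q_j)+H(Y_j)-H(R_j)+H(X_{j+1})-H(L_{j+1}).$$

Summing and comparing with (4) proves the inequality. Each part lies within two consecutive stretches, counting the remainder as a stretch. So its size is at most $8bq=72b^4$. ∎

For MESP, one partition must serve all sets $S$. We obtain it by applying Theorem 9 to a shifted submatrix of $C$; see the Appendix.

**Theorem 10.** *For every $C\succ0$, every $s$, and every mask $M$ of bandwidth at most $b$, there is a partition $P$ with parts of size at most $72b^4$ such that*

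$$z(C\circ M,s)\ \ge\ z(C\circ M_P,s)-2s\log\big(e(b+2)\big).$$

The part size in Theorem 9 cannot be made subquadratic.

**Example 4.** Let $\phi$ be the unit vector proportional to $(\sin\frac{\pi\ell}{b+2})_{\ell=1}^{b+1}$, as in Fejér's extremal problem [Fej16]. Let $M$ be the Gram matrix of $n$ consecutive shifts of $\phi$, padded with zeros. This mask has bandwidth at most $b$. Since $\phi$ is an eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos\frac\pi{b+2}$, we have $M_{i,i+1}=\cos\frac\pi{b+2}$.

Let $C$ be tridiagonal, with unit diagonal and $C_{i,i+1}=\rho$. For fixed $n$ and any mask $M'$,

$$\det(C\circ M')=1-\rho^2\sum_i(M'_{i,i+1})^2+O(\rho^4)\qquad(\rho\to0).$$

A partition with parts of size at most $k$ keeps at most $n-n/k$ consecutive pairs together. So if Theorem 9 holds with part size $k$, then $n-n/k\ge(n-1)\cos^2\frac\pi{b+2}$ for all $n$. Hence

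$$k\ \ge\ \frac1{\sin^2\frac\pi{b+2}}\ >\ \frac{(b+2)^2}{\pi^2}.$$

We have not determined the correct order between $b^2$ and $b^4$. Nor do we claim that the additive terms in Theorems 6 and 10 are best possible.

## Appendix: Deferred proofs

### Proof of Proposition 5

Given a matching $F$, form a list of $n$ numbers. An unmatched index $i$ contributes $\log C_{ii}$. A pair $\{i,j\}\in F$, labeled so that $C_{ii}\ge C_{jj}$, contributes $\log C_{ii}$ and

$$c_{ij}:=\log\big(C_{jj}-C_{ij}^2/C_{ii}\big)\le\log C_{ii}.$$

These are the successive increments from taking the best one element, and then both elements, of the pair. Because the increments are nonincreasing, $z(C\circ M_F,s)$ is the sum of the $s$ greatest numbers on the list. That sum equals

$$\min_\theta\Big(s\theta+\sum_{x\text{ on the list}}(x-\theta)^+\Big),$$

and the minimum is attained at the $s$-th greatest number.

So it suffices to try the $O(n^2)$ values $\theta\in\{\log C_{ii}\}\cup\{c_{ij}\}$. For fixed $\theta$, minimizing over $F$ is a maximum-weight matching problem with weights $(\log C_{jj}-\theta)^+-(c_{ij}-\theta)^+$. This takes $O(n^3)$ operations [Law76]. ∎

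### Proof of Lemma 7

Write $C$ and $M$ as the Gram matrices of vectors $a_v$ and unit vectors $y_v$. Then $C\circ M$ is the Gram matrix of the vectors $y_v\otimes a_v$. For $v\notin T$, let

$$\sigma_C(v\mid T):=\frac{\det C[T+v]}{\det C[T]}=\min_x\Big\|a_v-\sum_{u\in T}x_ua_u\Big\|^2.$$

Separating the coordinates of the first tensor factor gives

$$\begin{aligned}
\sigma_{C\circ M}(v\mid T)&=\min_x\sum_k\Big\|y_v(k)a_v-\sum_{u\in T}x_uy_u(k)a_u\Big\|^2\\
&\ge\sum_ky_v(k)^2\,\sigma_C\big(v\mid\{u\in T:y_u(k)\ne0\}\big).
\end{aligned}\tag{5}$$

The last sum is at least $\sigma_C(v\mid T)$. So $\Delta(T+v)\ge\Delta(T)$, and $\Delta(\emptyset)=0$ gives nonnegativity.

Now take $T=Z+w$, and choose coordinates in which $y_w$ is the first unit vector. Then $y_v(1)=M_{vw}$, and $y_w(k)=0$ for $k>1$. So (5) gives

$$\sigma_{C\circ M}(v\mid Z+w)\ge M_{vw}^2\,\sigma_C(v\mid Z+w)+(1-M_{vw}^2)\,\sigma_C(v\mid Z).$$

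Divide by $\sigma_C(v\mid Z+w)$ and use concavity of the logarithm:

$$\Delta(Z+v+w)-\Delta(Z+w)\ge\log\big(M_{vw}^2+(1-M_{vw}^2)e^{I(v;w\mid Z)}\big)\ge(1-M_{vw}^2)I(v;w\mid Z).$$

As $\Delta(Z+w)\ge0$, the result follows. ∎

### Proof of Theorem 10

Let $U$ index the $\min\{n,(b+1)s\}$ greatest diagonal entries of $C$. In the inherited order, $M[U]$ has bandwidth at most $b$. Let $A:=(C\circ M)[U]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $t:=(b+1)\lambda_s$.

If $U\ne N_n$, then taking every $(b+1)$-st element of $U$ gives a diagonal principal submatrix of $A$ of order $s$. By interlacing, $\lambda_s\ge\min_{v\in U}C_{vv}$. Hence $C_{vv}\le t$ for all $v\notin U$.

Apply Theorem 9 to the matrix $I+C[U]/t$ and the mask $M[U]$. Extend the resulting partition by singletons to a partition $P$ of $N_n$. For $B\succeq0$, the determinant $\det(I+B)$ is the sum of all principal minors of $B$, so it is at least any one of them. Thus, for $|S|=s$,

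$$\begin{aligned}
\det(C\circ M_P)[S]&\le t^s\det\big(I+(C\circ M_P)[U]/t\big)\ \le\ t^s\det(I+A/t)\\
&=\prod_{i\le s}(t+\lambda_i)\prod_{i>s}\Big(1+\frac{\lambda_i}t\Big)\\
&\le(b+2)^s\Big(1+\frac1{b+1}\Big)^{bs}\prod_{i\le s}\lambda_i\ \le\ \big(e(b+2)\big)^s\prod_{i\le s}\lambda_i.
\end{aligned}$$

Finally, $\prod_{i\le s}\lambda_i$ is at most the sum of the order-$s$ principal minors of $A$. That sum is at most

$$\binom{|U|}se^{z(C\circ M,s)}\le\big(e(b+1)\big)^se^{z(C\circ M,s)}.$$

Combining the two estimates and taking logarithms proves the theorem. ∎
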